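# A Likelihood Ratio Analysis of Thompson Sampling for Unsupervised Sequential Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Unsupervised Sequential Selection (USS), a learner decides where to stop in a cascade of costly predictors without ever seeing the true label. Verma, Hanawal and Hemachandra (2020) showed that their Thompson Sampling algorithm, USS-TS, has logarithmic regret under weak dominance and a transitivity property. We give a short, self-contained proof of this theorem from one telescoping identity for likelihood ratios and the inequalities of Cauchy–Schwarz and Jensen. It needs no concentration inequality and no estimate of binomial sums. The resulting bound is also sharper: the factor $1+\varepsilon$ in the leading term becomes $1$, and the remainder is an explicit constant.

## 1. Introduction

Sequential decision problems differ in how much their feedback says about the loss. A bandit learner sees the loss of its action, while in partial monitoring it sees only a related signal (Bartók et al., 2014). In medical diagnosis or crowd-sourcing, the signal may not determine the loss at all. One can see that two tests disagree without learning which of them is right.

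The USS problem models this situation for tests arranged in a cascade. Hanawal et al. (2017) studied when the best test can be learned, and Verma et al. (2019) gave an algorithm based on confidence bounds under weak dominance. Verma, Hanawal and Hemachandra (2020), henceforth VHH, introduced USS-TS. Their main theorem is a problem dependent logarithmic bound on its regret.

The proof in VHH, the only one we know of, follows Agrawal and Goyal (2013). For arms after the optimal arm, it uses two auxiliary thresholds, the Beta–Binomial identity, Chernoff bounds and a perturbation estimate for the KL divergence. For arms before the optimal arm, it imports a bound on the expected reciprocal of a Beta tail. Agrawal and Goyal prove that bound by splitting a binomial sum into four ranges and applying estimates of Jeřábek (2004). Related analyses of posterior sampling, from Kaufmann et al. (2012) to Wang (2026), also rest on concentration of empirical means.

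We work with the likelihood directly, and borrow several ideas.

- The comparison (3) below is the device of Agrawal and Goyal (2013, Lemma 1), which VHH adapted to cascades.
- Bubeck and Liu (2013) and Liu and Li (2016) analyze Thompson Sampling through posterior ratios. The latter work, closest to ours in method, computes drifts of the reciprocal and the logarithm of the posterior in a problem with two models.
- Restricting a posterior's normalizing integral to a small set and using convexity is standard in Bayesian asymptotics (Ghosal et al., 2000). Jaiswal et al. (2023) apply such tools to bandits.
- Showing that a count is logarithmic because its exponential grows linearly in mean is familiar from the approximate counter of Morris (1978).

Our contributions are the following.

- We prove the main theorem of VHH, for the same algorithm and under the same hypotheses, with $\varepsilon=0$ and explicit constants. Lemmas 1–3 and the few lines under Theorem 1 make up the whole proof.
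- We derive their $\sqrt T$ and $T^{2/3}$ rates from the same lemmas (Theorem 2).
- We show by examples that transitivity cannot be dropped from the main theorem, and that the constant in the $T^{2/3}$ rate must depend on the instance.

## 2. Problem Setting

There are $K$ ordered arms, indexed by $[K]=\{1,\dots,K\}$. In round $t$, the environment draws a binary vector $(Y_t,Y_t^1,\dots,Y_t^K)$ from a fixed unknown distribution, independently of the past and of the learner's randomization. The learner selects an arm $I_t$ and observes $Y_t^1,\dots,Y_t^{I_t}$. The label $Y_t$ stays hidden.

Arm $i$ has error rate $\gamma_i=\mathbb P\{Y^i\ne Y\}$ and known cumulative cost $C_i$, with $0\le C_1\le\dots\le C_K$. As in VHH, trade-off parameters are absorbed into the costs. The optimal arm $i^\star$ is the largest minimizer of $\gamma_i+C_i$. Put $\Delta_j=\gamma_j+C_j-\gamma_{i^\star}-C_{i^\star}$, and let $M_j(T)$ count the rounds $t\le T$ with $I_t=j$. The expected regret is
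$$
\mathfrak R_T=\sum_{j\ne i^\star}\Delta_j\,\mathbb E[M_j(T)].
$$

We write $d(p,b)=p\ln\frac pb+(1-p)\ln\frac{1-p}{1-b}$, with $0\ln0=0$ and with $d(p,b)=\infty$ when $b\ge1$ and $p<b$.

## 3. Conditions for Learning the Optimal Arm

The learner can compare disagreement probabilities with cost differences. For $j\ne i^\star$, define
$$
p_j=\mathbb P\{Y^j\ne Y^{i^\star}\},\qquad b_j=|C_j-C_{i^\star}|,\qquad
\xi_j=\begin{cases}p_j-b_j,&j<i^\star,\\ b_j-p_j,&j>i^\star.\end{cases}
$$

**Definition 1 (Strong Dominance; Hanawal et al., 2017).** An instance satisfies SD if, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$.

**Definition 2 (Weak Dominance; Verma et al., 2019).** An instance satisfies WD if $\xi_{\min}=\min_{j>i^\star}\xi_j$ is positive. We set $\xi_{\min}=\infty$ if $i^\star=K$.

Since $\gamma_j-\gamma_{i^\star}\le p_j$, we have
$$
\Delta_j\le\xi_j\quad(j<i^\star),\qquad\qquad \Delta_j\le\xi_j+2p_j\quad(j>i^\star).\tag{1}
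$$
Under SD, every $j>i^\star$ has $p_j=\gamma_{i^\star}-\gamma_j$ and hence $\xi_j=\Delta_j>0$. Thus SD implies WD.

## 4. Thompson Sampling for USS

### 4.1 Algorithm: USS-TS

For each pair $i<j$, the algorithm of VHH keeps counters $S_{ij}$ and $F_{ij}$, both initially $1$. Round $t$ proceeds as follows.

1. Draw $\tilde p_{ij}^{(t)}\sim\mathrm{Beta}(S_{ij},F_{ij})$ independently for all $i<j$. Write $i\succ_t j$ if $\tilde p^{(t)}_{ij}<C_j-C_i$, and $j\succ_t i$ otherwise.
2. Select the smallest $I_t\in[K]$ such that $I_t\succ_t k$ for all $k>I_t$.
3. For all $i<j\le I_t$, add $1$ to $S_{ij}$ if $Y_t^i\ne Y_t^j$, and to $F_{ij}$ otherwise.

VHH draw each sample only when the cascade needs it. Drawing them all at the start of the round gives the same law of selections.

### 4.2 Analysis

**Definition 3 (Transitivity Property; VHH).** Almost surely, in every round, $i\succ_t j$ and $j\succ_t k$ imply $i\succ_t k$.

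Under this property $\succ_t$ is a total order, and **$I_t$ is its top arm**. Indeed, the top arm passes the test in step 2 and makes every earlier arm fail it.

Let $\mathcal H_t$ be the history of selections and observations before round $t$. In the next three lemmas we fix $j\ne i^\star$ and write $p,b,\xi$ for $p_j,b_j,\xi_j$. For $u\in[0,1]$, define
$$
\ell_t(u)=\begin{cases}u,&Y_t^j\ne Y_t^{i^\star},\\ 1-u,&Y_t^j=Y_t^{i^\star},\end{cases}
\qquad\qquad
L_t(u)=\prod_{s<t:\ I_s\ge\max(j,i^\star)}\ell_s(u).
$$
Given $\mathcal H_t$, the Beta sample for the pair $\{j,i^\star\}$ has density $L_t/\int_0^1L_t$.

The following identity will control the arms on both sides of $i^\star$.

**Lemma 1.** *Let $A\subseteq[K]$, $u\in[0,1]$, $v\in(0,1)$, and $Z_t=\prod_{s<t:\,I_s\in A}\ell_s(u)/\ell_s(v)$. Then, for every $T\ge0$,*
$$
\mathbb E[Z_{T+1}]=1+\frac{(u-v)(p-v)}{v(1-v)}\sum_{t=1}^T\mathbb E\big[Z_t\mathbf 1\{I_t\in A\}\big].\tag{2}
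$$

*Proof.* We have $Z_1=1$ and $Z_{t+1}-Z_t=Z_t\mathbf 1\{I_t\in A\}\big(\ell_t(u)/\ell_t(v)-1\big)$. The last factor is independent of $(Z_t,I_t)$ and has mean
$$
p\,\frac uv+(1-p)\frac{1-u}{1-v}-1=\frac{(u-v)(p-v)}{v(1-v)}.
$$
Take expectations and sum over $t$. ∎

We first treat the arms that precede the optimal arm. Here we use (2) with a negative coefficient.

**Lemma 2.** *Assume transitivity. If $j<i^\star$ and $\xi>0$, then*
$$
\mathbb E[M_j(T)]\le\frac{\ln(2e/\xi)}{\xi^2}.
$$

*Proof.* If $b=0$, arm $j$ is never selected, so let $0<b<p$. Put $q_t=\mathbb P\{i^\star\succ_t j\mid\mathcal H_t\}>0$. Let $G_t$ be the event that $j\succ_t k$ for all $k\notin\{j,i^\star\}$. Given $\mathcal H_t$, this event is independent of the comparison between $j$ and $i^\star$. Selecting $j$ requires $G_t$, and on $G_t$ the winner of that comparison is the top arm. Therefore
$$
\mathbb P\{I_t=j\mid\mathcal H_t\}=(1-q_t)\,\mathbb P\{G_t\mid\mathcal H_t\}\le\frac{1-q_t}{q_t}\,\mathbb P\{I_t\ge i^\star\mid\mathcal H_t\}.\tag{3}
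$$

Let $h=\xi/2$. By Cauchy–Schwarz, $h^2\le\int_b^{b+h}L_t\cdot\int_b^{b+h}(1/L_t)$. Hence
$$
\frac{1-q_t}{q_t}=\frac{\int_0^bL_t}{\int_b^1L_t}\le\frac1{h^2}\int_b^{b+h}\!\!\int_0^b\frac{L_t(u)}{L_t(v)}\,du\,dv.\tag{4}
$$

For $u<b<v<b+h$, we have $p-v\ge h$ and $v(1-v)\le\frac14$, so the coefficient in (2) is at most $-4h(v-u)$. The left side of (2) is nonnegative. Taking $A=\{i^\star,\dots,K\}$ therefore gives
$$
\sum_{t=1}^T\mathbb E\left[\frac{L_t(u)}{L_t(v)}\mathbf 1\{I_t\ge i^\star\}\right]\le\frac1{4h(v-u)}.\tag{5}
$$

Since $L_t$ is determined by $\mathcal H_t$, we can combine (3)–(5) by Tonelli's theorem:
$$
\mathbb E[M_j(T)]\le\frac1{4h^3}\int_b^{b+h}\!\!\int_0^b\frac{du\,dv}{v-u}
\le\frac1{4h^3}\int_b^{b+h}\ln\frac1{v-b}\,dv=\frac{\ln(e/h)}{4h^2}.\qquad∎
$$

For the arms that follow the optimal arm, we use (2) with a positive coefficient. The likelihood ratio collected while selecting $j$ grows at most linearly in mean, and its expected logarithm counts those selections.

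**Lemma 3.** *Assume transitivity. Let $j>i^\star$ and $p<b<1$, and put $\chi=\xi^2/(b(1-b))$. Then*
$$
\mathbb E[M_j(T)]\le\frac{\ln(1+\chi T)}{d(p,b)}.
$$

*Proof.* For $u\in[b,1]$ and either outcome of round $s$,
$$
\ell_s(b)\,\ell_s(u-\xi)-\ell_s(p)\,\ell_s(u)=\xi(u-b)\ge0.
$$
Multiplying these inequalities over the observed rounds gives $L_t(p)L_t(u)\le L_t(b)L_t(u-\xi)$. Integrating over $u\in[b,1]$ gives $L_t(p)\int_b^1L_t\le L_t(b)\int_0^1L_t$. Selecting $j$ requires $j\succ_t i^\star$, and $L_t(p)>0$ almost surely. So
$$
\mathbb P\{I_t=j\mid\mathcal H_t\}\le\frac{\int_b^1L_t}{\int_0^1L_t}\le\frac{L_t(b)}{L_t(p)}=\frac{V_t}{Z_t},\tag{6}
$$
where
$$
Z_t=\prod_{s<t:\ I_s=j}\frac{\ell_s(p)}{\ell_s(b)},\qquad\qquad V_t=\prod_{s<t:\ I_s>j}\frac{\ell_s(b)}{\ell_s(p)}.
$$

If $p>0$, Lemma 1 with $(u,v)=(b,p)$ gives $\mathbb E[V_t]=1$. If $p=0$, every factor of $V_t$ equals $1-b$, so $V_t\le1$. Since $Z_t$ is determined by $\mathcal H_t$, (6) yields
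$$
\mathbb E[Z_t\mathbf 1\{I_t=j\}]\le\mathbb E[V_t]\le1.
$$
Lemma 1 with $(u,v)=(p,b)$ and $A=\{j\}$ now gives $\mathbb E[Z_{T+1}]\le1+\chi T$.

Finally, $\ln(\ell_t(p)/\ell_t(b))$ is independent of $I_t$ and has mean $d(p,b)$. By Jensen's inequality,
$$
d(p,b)\,\mathbb E[M_j(T)]=\mathbb E[\ln Z_{T+1}]\le\ln(1+\chi T).\qquad∎
$$

Summing over the arms gives the main theorem. When $j>i^\star$ and $b_j<1$, write $\chi_j=\xi_j^2/(b_j(1-b_j))$.

**Theorem 1 (Problem Dependent Bound).** *Assume WD and transitivity. For every $T\ge1$, the expected regret of USS-TS satisfies*
$$
\mathfrak R_T\le\sum_{j>i^\star}\frac{\ln T}{d(p_j,p_j+\xi_j)}\,\Delta_j+B,
$$
*where*
$$
B=\sum_{j<i^\star:\ \Delta_j>0}\frac{\ln(2e/\xi_j)}{\xi_j^2}\,\Delta_j+\sum_{j>i^\star:\ b_j<1}\frac{\ln(1+\chi_j)}{d(p_j,b_j)}\,\Delta_j
$$
*is finite and does not depend on $T$.*

*Proof.* An arm $j<i^\star$ with $\Delta_j>0$ has $\xi_j>0$ by (1), so Lemma 2 applies. An arm $j>i^\star$ with $b_j\ge1$ almost surely loses to $i^\star$ and is never selected. Every other arm $j>i^\star$ has $p_j<p_j+\xi_j=b_j<1$ by WD. For these arms, use Lemma 3 and $\ln(1+\chi_jT)\le\ln T+\ln(1+\chi_j)$. ∎

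**Remark 1.** Theorem 1 implies the bound stated by VHH,
$$
\mathfrak R_T\le\sum_{j>i^\star}\frac{(1+\varepsilon)\ln T}{d(p_j,p_j+\xi_j)}\,\Delta_j+O\!\left(\frac{K-i^\star}{\varepsilon^2}\right).
$$
Their $O$-term hides constants that depend on the instance. It also absorbs an $O(1)$ contribution from the arms $j<i^\star$, so it must be read as $O(1)$ when $i^\star=K$.

The same lemmas give the other two rates considered by VHH.

**Theorem 2 (Bounds under SD and WD).** *Assume transitivity, and let $\Lambda=\ln(2eT)$.*

- *Under SD, $\ \mathfrak R_T\le\sqrt{KT\Lambda}$.*
- *Under WD, $\ \mathfrak R_T\le\big(1+2\xi_{\min}^{-2/3}\big)(K\Lambda)^{1/3}T^{2/3}$.*

*Proof.* Write $m_j=\mathbb E[M_j(T)]$. Discard the arms $j>i^\star$ with $b_j\ge1$, which are never selected. The remaining arms $j\ne i^\star$ have $0\le\xi_j\le1$. We claim that each satisfies $\xi_j^2m_j\le\Lambda$.

For $j<i^\star$, this follows from Lemma 2 if $\xi_j\ge1/T$, and from $m_j\le T$ otherwise.

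For $j>i^\star$, drop the subscripts. We have $1+\chi=\mathbb E[\ell_1(p)/\ell_1(b)]\le\frac{1-p}{1-b}$. Together with $p\ln(p/b)\ge-\xi$ and $1-p\ge\xi$, this gives $d(p,b)\ge\xi\ln(1+\chi)-\xi$. Lemma 3 and Pinsker's inequality $d(p,b)\ge2\xi^2$ then give
$$
m_j\le\frac{\ln T+1}{d(p,b)}+\frac1\xi\le\frac{\ln T+3}{2\xi^2}\le\frac\Lambda{\xi^2}.
$$

By the claim and Cauchy–Schwarz, $\sum_j\xi_jm_j\le\sum_j\sqrt{\Lambda m_j}\le\sqrt{KT\Lambda}$. Under SD we have $\Delta_j\le\xi_j$ for every $j\ne i^\star$, which proves the first bound. Under WD, (1) gives
$$
\mathfrak R_T\le\min\{T,\sqrt{KT\Lambda}\}+2\min\{T,K\Lambda/\xi_{\min}^2\}.
$$
Bound the first minimum using $\min\{x,y\}\le x^{1/3}y^{2/3}$, and the second using $\min\{x,y\}\le x^{2/3}y^{1/3}$. ∎

The two discussions below concern the scope of these theorems. The proofs above do not depend on them.

**Discussion on transitivity.** This hypothesis of VHH is automatic for $K=2$ but restrictive for larger $K$. If $C_i<C_j<C_k<C_i+1$, the cycle $i\succ_t j\succ_t k\succ_t i$ has positive probability. Nevertheless, it cannot simply be omitted from Theorem 1.

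Take $K=3$, $Y^1=Y^2=Y^3=Y$ and $(C_1,C_2,C_3)=(0,\frac13,\frac23)$. Then SD holds and $i^\star=1$. Put $a_t=\mathbb P\{I_t\ge2\mid\mathcal H_t\}$ and $r=\frac13\sum_{t\le T}\mathbb E[a_t]$, so that $r\le\mathfrak R_T$. With $n=M_3(t-1)$, both samples involving arm 3 are $\mathrm{Beta}(1,n+1)$. Hence
$$
a_t\ge3^{-(n+1)},\qquad\mathbb P\{I_t=3\mid\mathcal H_t\}=a_t(2/3)^{n+1}.
$$
By telescoping, the equality gives $\mathbb E[(3/2)^{M_3(T)}]=1+r$. The inequality, together with $3\le(3/2)^3$ and Jensen's inequality, gives
$$
r\ge\tfrac T9\,\mathbb E\big[3^{-M_3(T)}\big]\ge\tfrac T9(1+r)^{-3}.
$$
Thus $\mathfrak R_T\ge(T/9)^{1/4}-1$, which is not logarithmic.

**Discussion on uniformity over WD.** VHH present the $T^{2/3}$ rate as problem independent, whereas our constant involves $\xi_{\min}$. Some dependence on the instance is necessary, even for $K=2$.

Fix $n\ge1$, and let $\delta=1/(8\sqrt n)$, $(C_1,C_2)=(0,\frac12)$ and $T=n+\lceil4\delta^{-2}\ln(2e/\delta)\rceil$. Consider two WD instances.

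- In $P_+$, $\gamma_1=\frac12+\delta$ and $\gamma_2=0$. Then $i^\star=2$ and $\xi_1=\delta$.
- In $P_-$, $\gamma_1=0$ and $\gamma_2=\frac12-\delta$. Then $i^\star=1$ and $\Delta_2\ge\frac12$.

By Lemma 2 and Markov's inequality, the event $\{M_2(T)\ge n\}$ has probability at least $\frac34$ under $P_+$. Generate the observed disagreements from an i.i.d. sequence, reading one new entry whenever arm 2 is selected. The event depends only on the first $n$ entries and the algorithm's random seed. The KL divergence between the two laws of these entries is
$$
n\,d\big(\tfrac12-\delta,\tfrac12+\delta\big)\le32n\delta^2=\tfrac12.
$$
By Pinsker's inequality, the event has probability at least $\frac14$ under $P_-$. On that instance, $\mathfrak R_T\ge n/8=\Omega(T/\ln T)$. So the $T^{2/3}$ bound cannot hold for USS-TS with an absolute constant.

## 5. Conclusion

The regret bound for USS-TS follows from the one-step mean of a likelihood ratio. Its negative drift bounds the expected number of selections of each earlier suboptimal arm by a constant. Its positive drift bounds those of each later arm by $\ln(1+\chi_jT)/d(p_j,b_j)$. Transitivity enters only in (3) and in the first inequality of (6). A natural next step is to design a selection rule for which these two steps hold without that hypothesis.
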